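\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ul}{\underline}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Least Favourable Sparsifying Transform\\ in One-Step Quantized Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which correlation of the messages is the hardest for a non-adaptive network code on a given network.
For exactly sparse messages with random support, the answer is the same on every graph: with continuous coding coefficients, the outage probability of one-step Quantized Network Coding (QNC), in the absence of noise, is largest when the sparsifying transform is the identity.
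The inequality is exact. It holds for every sparsity and list size, and extends to any linear code whose inputs are scaled by random gains.
We then prove two robust versions, for near sparse Gaussian messages and quantized packets.
They bound the error probability and the distortion under any orthonormal transform by matching parameters of the graph, which also bound the same quantities from below under the identity, at a slightly larger support size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Network coding lets sensor nodes compress correlated messages without knowing how they are correlated.
In the one-step QNC of Nabaee and Labeau \cite{NL12,NL13}, each node mixes its message with those of its neighbours, and some of the mixtures are forwarded to a gateway.
The correlation is described by a sparsifying transform, $\phi$, known only to the gateway.
Since the code is not adapted to $\phi$, it should be judged at the worst $\phi$.
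Which one is that, and does it depend on the network?

Building on \cite{WGR,BSB}, the papers \cite{NL12,NL13} give sufficient numbers of packets for uniformly random edges.
For dense Gaussian matrices, $\phi$ plays no role, and the optimal measurement rate is known \cite{WV}.
The closest work on the role of $\phi$ is that of Eftekhari, Yap, Rozell and Wakin \cite{EYRW} on block diagonal matrices (see also \cite{CA}).
For independent blocks, their restricted isometry bound is worst at the identity, as are their simulations.
For sparse random sketches, the sparsity needed to handle an arbitrary subspace is now known up to constant or doubly logarithmic factors \cite{Hei,BBG}, and coordinate subspaces give lower bounds \cite{HRT}.
All these results concern particular ensembles.
Random signs can make a given matrix universal \cite{PVGW,KW}, but the general result \cite{KW} needs restricted isometry of order $k\log(en/k)$ to handle sparsity $k$ in dimension $n$.

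We prove that the identity is least favourable, with no assumption on the matrix and no loss in any parameter (theorem~\ref{th:exact}).
We then show that, on every graph, Hall's matching condition governs robust recovery under all orthonormal transforms (theorems~\ref{th:prob} and~\ref{th:mse}).
No expansion or connectivity is assumed, in contrast with bounds such as \cite{Cook} for centred random matrices with prescribed zeros.
To our knowledge, such comparisons were not known for arbitrary zero patterns.

Section~\ref{sec:model} sets up the model.
The exact comparison is proved in section~\ref{sec:exact}, and the robust ones in section~\ref{sec:robust}.
We evaluate the bounds for some deployments in section~\ref{sec:deploy} and conclude in section~\ref{sec:concl}.

\section{Problem Description and Notation}
\label{sec:model}

Fix any directed graph on the nodes $\{1,\dots,n\}$, and any $m$ forwarding nodes.
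Let $\mathcal{N}_i$ consist of the $i$'th forwarding node and its in-neighbours, and put $d=\frac1n\sum_i|\mathcal{N}_i|$.
The gateway receives
\begin{equation}
\ul Z=\Psi\ul X+\ul N ,
\end{equation}
where $\Psi_{iv}=0$ for $v\notin\mathcal{N}_i$.
The other entries are independent and uniform on $[-1,1]$.
This differs from the values $\pm\kappa$ used in \cite{NL12}, and we will see that the difference matters.
The vector $\ul N$ collects the quantization errors of both stages, and may depend on $\Psi$ and $\ul X$ in any way.

The messages are $\ul X=\phi\ul S$, with $\phi$ orthonormal and $\ul S$ independent of $\Psi$.
The set $T$ of large coefficients is a uniformly random $k$-subset of $\{1,\dots,n\}$.
Given $T$, the $S_j$'s are independent centred Gaussians, with variance $\sigma_s^2$ on $T$ and $\sigma_z^2$ elsewhere.
The decoder knows $\Psi$, $\phi$ and the parameters of the model.

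We put $A=\Psi\phi$, and write $A_U$ for the columns of $A$ indexed by $U$.
The minor of $\phi$ with rows $V$ and columns $U$ is $\phi[V,U]$.
Norms are Euclidean or spectral, $s_{\min}$ is the least singular value, and $C$ denotes absolute constants.

A matching of a set $V$ of nodes assigns some nodes $v\in V$ to distinct packets $i(v)$, with $v\in\mathcal{N}_{i(v)}$.
Let $\df(V)$ be the number of nodes left out by a largest matching.
For a uniformly random $V$ of size $\ell$, define
\begin{equation}
\pi(\ell)=\Pb(\df(V)>0),\qquad \nu(\ell)=\frac1n\Ex[\df(V)].
\end{equation}

These parameters limit every decoder when $\phi=I$ and $\ul N=0$.
Indeed, the kernel of $\Psi_T$ has dimension at least $\df(T)$.
Given $\Psi$ and $T$, the component of $\ul S_T$ in this kernel is Gaussian and independent of $\ul Z$.
Hence, for $0<\mu\le1$,
\begin{equation}\label{eq:converse}
\Pb\big(\|\ul X-\hat{\ul X}\|>\mu\sigma_s\big)\ge(1-\mu)\pi(k),\qquad
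\frac1n\Ex\|\ul X-\hat{\ul X}\|^2\ge\nu(k)\sigma_s^2 .
\end{equation}

\section{The Least Favourable Transform}
\label{sec:exact}

In this section, $\sigma_z=0$ and $\ul N=0$.
A decoder returns a list of at most $L$ vectors, and $L=1$ is ordinary decoding.
We say that it \emph{serves} a $k$-set if, given that $T$ equals this set, its list contains $\ul X$ almost surely.
An \emph{outage} occurs when $T$ is not served.

Call a $k$-set $T$ independent for $A$ if $A_T$ has rank $k$.
Group the independent sets into classes $\mathcal{C}$ according to the column space of $A_T$, and define
\begin{equation}
W_L(A)=\sum_{\mathcal{C}}\min(L,|\mathcal{C}|).
\end{equation}
Thus, $W_1(A)$ is the number of flats of rank $k$ in the matroid of $A$.

The least outage probability is $1-W_L(A)/\binom nk$.
To see this, note first that a dependent set cannot be served, as $\ul S$ then has no atoms given $\ul Z$.
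The sets in one class give $\ul Z$ positive densities on the same subspace, and they explain almost every point of it by different messages.
So at most $L$ of them are served.
Finally, distinct subspaces of dimension $k$ meet in null sets, so any $\min(L,|\mathcal{C}|)$ sets from each class can be served together.

\begin{theorem}\label{th:exact}
Let $\phi$ be any invertible matrix, $1\le k\le n$ and $L\ge1$.
\begin{enumerate}
\item[(a)] For every real $m\times n$ matrix $\Psi_0$ and almost every $g\in\mathbb{R}^n$,
\[
W_L\big(\Psi_0\diag(g)\,\phi\big)\ge W_L(\Psi_0).
\]
\item[(b)] For one-step QNC on any graph, $W_L(\Psi\phi)\ge W_L(\Psi)$ almost surely.
\end{enumerate}
In both cases, equality holds for $\phi=I$.
\end{theorem}

\begin{proof}
For a $k$-set $V$, let $\psi_V$ be the exterior product of the columns of $\Psi_0$ in $V$, and let $g^V=\prod_{v\in V}g_v$.
Let $\mathcal{C}_1,\dots,\mathcal{C}_c$ be the classes of $\Psi_0$.
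Then $\psi_V=0$ for dependent $V$, and $\psi_V=\alpha_Vb_i$ for $V\in\mathcal{C}_i$.
Here $\alpha_V\ne0$, and the $b_i$'s are nonzero and pairwise non-proportional.

Treat the $g_v$'s as indeterminates, and let $\mathbb{K}=\mathbb{R}(g_1,\dots,g_n)$.
For a real vector $u=(u_V)$ indexed by $k$-sets, define
\[
p_i(u)=\sum_{V\in\mathcal{C}_i}u_V\alpha_Vg^V,\qquad
y(u)=\sum_Vu_Vg^V\psi_V=\sum_ip_i(u)\,b_i ,
\]
and $p(u)=(p_1(u),\dots,p_c(u))\in\mathbb{K}^c$.
Since the monomials $g^V$ are distinct, each of the conditions $y(u)=0$ and $p(u)=0$ says exactly that $u$ vanishes on all independent sets.
For the same reason, $p_i(u)b_i$ is the sum of those terms of $y(u)$ whose vector coefficient is a multiple of $b_i$.

Although the $b_i$'s may be linearly dependent, we claim that $p(u)$ and $p(u')$ are proportional over $\mathbb{K}$ whenever $y(u)$ and $y(u')$ are nonzero and proportional over $\mathbb{K}$.
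By unique factorization, $y(u)=fz$ and $y(u')=f'z$, where $f,f'$ are polynomials and $z$ is a vector of polynomials with no common factor.
The entries of $y(u)$ have degree at most one in each variable, so $f$ and $z$ share no variable.
Hence, no two terms combine when $fz$ is expanded.
It follows that $p_i(u)b_i=fz^{(i)}$, where $z^{(i)}$ is the sum of the terms of $z$ whose coefficient is a multiple of $b_i$.
Likewise, $p_i(u')b_i=f'z^{(i)}$.
This gives $f'p(u)=fp(u')$, as claimed.

Now let $u^{(T)}=(\phi[V,T])_V$.
These vectors are linearly independent, being the columns of the $k$'th compound matrix of $\phi$.
By the Cauchy--Binet formula, $y(u^{(T)})$ is the exterior product of the columns $T$ of $A'=\Psi_0\diag(g)\phi$.
Take the value of $g$ outside the zero sets of the nonzero entries and $2\times2$ minors of the polynomial matrix with columns $y(u^{(T)})$.
Then $T$ is dependent for $A'$ exactly when $y(u^{(T)})=0$, and the classes of $A'$ are given by proportionality over $\mathbb{K}$.

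Suppose that $j$ classes of $A'$ have more than $L$ members.
Let $\mathcal{T}$ consist of their members and of the dependent sets of $A'$.
By the claim, the vectors $p(u^{(T)})$, $T\in\mathcal{T}$, span a $\mathbb{K}$-space of dimension at most $j$.
Choose a set $\mathcal{I}$ of at most $j$ coordinates on which this space projects injectively.

Let $u$ be a real combination of the $u^{(T)}$, $T\in\mathcal{T}$.
Suppose that it vanishes on the dependent sets of $\Psi_0$ and on $\mathcal{C}_i$ for all $i\in\mathcal{I}$.
Then $p(u)$ vanishes on $\mathcal{I}$, so $p(u)=0$, and so $u=0$.
Counting dimensions gives $|\mathcal{T}|\le\binom nk-\sum_{i\notin\mathcal{I}}|\mathcal{C}_i|$.
Therefore,
\[
W_L(A')=jL+\binom nk-|\mathcal{T}|\ \ge\ |\mathcal{I}|L+\sum_{i\notin\mathcal{I}}|\mathcal{C}_i|\ \ge\ W_L(\Psi_0),
\]
which proves (a).

For (b), $W_L$ depends only on which minors vanish.
So $W_L(\Psi\phi)$ and $W_L(\Psi)$ are constant outside a null set of coefficients.
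If $g$ is independent of $\Psi$ and has a density, then $\Psi\diag(g)$ has the same zero pattern as $\Psi$, and its other entries have a joint density.
Thus, $W_L(\Psi\phi)=W_L(\Psi\diag(g)\phi)\ge W_L(\Psi)$ almost surely.
\end{proof}

Part (a) says that one random gain per node makes any linear network code universal at no cost in outage, however many steps it uses.
Generic scaling with the Cauchy--Binet formula is standard in matroid intersection \cite{Mur}, and it readily handles $L=\infty$.
The factorization is what controls the ambiguity between different supports.

Theorem~\ref{th:exact} fails for coefficients $\pm\kappa$.
Let $n=3$ and $k=1$, and let node $2$ send to nodes $1$ and $3$, which both forward.
Then $W_1(\Psi)=3$, so there is no outage under the identity.
But a column of $\phi$ proportional to $(1,1,1)$ is annihilated with probability $1/4$.

At the other extreme, a Haar distributed $\phi$ has no outage for any $k<m$, even on a graph with no edges.
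Simulations with such a transform therefore test the most favourable case for outage.

\section{Robust Recovery of Near Sparse Messages}
\label{sec:robust}

We now allow small coefficients and quantization.
Let $\eta\in(0,1)$ be a known noise level, with
\begin{equation}
(1+d)\sigma_z^2+\frac1n\Ex\|\ul N\|^2\le\eta^2\sigma_s^2 .
\end{equation}
In the proofs, we take $\sigma_s=1$.
Let $\ul S^\circ$ equal $\ul S$ on $T$ and zero elsewhere, and write $\ul Z=A\ul S^\circ+\ul N'$.
Since $\|A\|_F^2=\|\Psi\|_F^2\le dn\le n^2$,
\begin{equation}\label{eq:noise}
\Ex\|\ul N'\|^2\le2n\eta^2,\qquad \Ex\|\ul S-\ul S^\circ\|^2\le n\eta^2 .
\end{equation}

For a set $U$, the weights $\mathcal{D}_U(V)=\phi[V,U]^2$, with $|V|=|U|$, form the determinantal probability measure of the column space of $\phi_U$.
We use two known facts.
\begin{itemize}
\item[(D1)] If $U$ is a uniform $\ell$-set and $V\sim\mathcal{D}_U$, then $V$ is a uniform $\ell$-set. This is because $\sum_U\phi[V,U]^2=1$ (compare \cite{HKPV}).
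\item[(D2)] If $U\subseteq U'$, then $\mathcal{D}_U(\mathcal{A})\le\mathcal{D}_{U'}(\mathcal{A})$ for every family $\mathcal{A}$ closed under taking supersets. This is Lyons' domination theorem for nested subspaces \cite{Lyons}.
\end{itemize}

Our first lemma turns a matching into a volume.
It integrates one row at a time, in the manner of Barvinok \cite{Bar}.

\begin{lemma}\label{lem:vol}
Let $|U|=|V|=\ell$, $\phi[V,U]\ne0$ and $\tau\ge0$.
There is a function $Y$ of $\Psi$, with $\Ex|Y|^{-1/2}\le2^\ell$, such that (with $0^0=1$)
\[
\det(\tau I+A_U^\top A_U)\ge\tau^{\df(V)}\,\phi[V,U]^2\,Y^2 .
\]
\end{lemma}

\begin{proof}
Take a largest matching $v\mapsto i(v)$ of $V$.
Let $G$ be the $\ell\times n$ matrix whose row $v\in V$ is row $i(v)$ of $\Psi$ if $v$ is matched, and the $v$'th unit vector otherwise.
The left side is the Gram determinant of $\sqrt\tau\phi_U$ stacked on $\Psi\phi_U$.
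By the Cauchy--Binet formula, it is at least $\tau^{\df(V)}\det(G\phi_U)^2$.

Put $Y=\det(G\phi_U)/\phi[V,U]$.
It is affine in each matched entry $\Psi_{i(v)v}$, and the product of all these entries has coefficient $1$.
For $\beta$ uniform on $[-1,1]$, we have $\Ex|y_1\beta+y_0|^{-1/2}\le2|y_1|^{-1/2}$.
Integrating the matched entries in turn gives the bound.
\end{proof}

A volume bound alone allows an exponentially small singular value.
The next lemma removes it by deleting random columns.
It is a numerical counterpart of Karger's matroid sampling theorem \cite{Kar}.

\begin{lemma}\label{lem:cond}
Let $M$ have at most $n$ columns and $\|M\|\le1$.
Suppose that $\det(M_U^\top M_U)\ge e^{-a|U|}$ for every set $U$ of columns, where $a\ge1$.
Delete $w\ge1$ columns, but not all, uniformly at random, leaving $U_w$.
Then, for every integer $r\ge1$,
\[
\Pb\big(s_{\min}(M_{U_w})<e^{-8ar^2n/w}\big)\le18an^22^{-r}.
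\]
\end{lemma}

\begin{proof}
Put $\lambda=8arn/w$ and $\Gamma_U=(M_U^\top M_U)^{-1}\succeq I$.
If $w<r$, then $\|\Gamma_U\|\le\det\Gamma_U\le e^{an}\le e^{2r\lambda}$, and the event is empty.
So assume $w\ge r$.
We may also assume $2^r\ge5n$, which gives $5ne^{-\lambda}\le1$.

For $s\ge0$, define $\Phi(U,s)=\ln\det(I+e^{-s}\Gamma_U)$.
Then
\begin{equation}\label{eq:phi0}
0\le\Phi(U,s)\le\ln\det(2\Gamma_U)\le2a|U|.
\end{equation}
The matrix $\Gamma_{U\setminus j}$ is the Schur complement of the entry $(j,j)$ in $\Gamma_U$.
The Schur complement of that entry in $I+e^{-s}\Gamma_U$ dominates $I+e^{-s}\Gamma_{U\setminus j}$.
Hence,
\begin{equation}\label{eq:drop}
\Phi(U\setminus j,s)\le\Phi(U,s)-\ln\big(1+e^{-s}(\Gamma_U)_{jj}\big).
\end{equation}

Let $B=\{j\in U:(\Gamma_U)_{jj}>e^{s+\lambda}\}$.
Every $x\in\mathbb{R}^U$ satisfies $x_j^2\le(\Gamma_U)_{jj}\|M_Ux\|^2$, so
\[
\|M_Bx_B\|^2+\|x_{U\setminus B}\|^2\le2\|M_Ux\|^2+3\|x_{U\setminus B}\|^2\le5ne^{s+\lambda}\|M_Ux\|^2 .
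\]
Inverting gives $e^{-s-2\lambda}\Gamma_U\preceq5ne^{-\lambda}\diag(\Gamma_B,I)$.
By (\ref{eq:phi0}) for $B$,
\begin{equation}\label{eq:many}
\Phi(U,s+2\lambda)\le2a|B|+5n^2e^{-\lambda}.
\end{equation}

Delete the columns one at a time, and let $F(t,s)=\Ex\Phi(U_t,s)$ after $t$ deletions.
By (\ref{eq:drop}), $F$ is non-increasing in $t$, and deleting a column of $B$ lowers $\Phi$ by at least $\lambda$.
With (\ref{eq:many}), this gives
\[
F(t,s)-F(t+1,s)\ge\frac{\lambda}{2an}\big(F(t,s+2\lambda)-5n^2e^{-\lambda}\big).
\]
Sum over $h=\lfloor w/r\rfloor$ steps.
Since $h\lambda/(2an)\ge2$, we get
\[
F(t+h,s+2\lambda)\le\tfrac12F(t,s)+5n^2e^{-\lambda}.
\]
After $r$ rounds, $F(w,2r\lambda)\le2an2^{-r}+10n^2e^{-\lambda}\le12an^22^{-r}$.
On the event in the lemma, $\Phi(U_w,2r\lambda)\ge\ln2$, so Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{th:prob}
Let $w\ge1$, $k+2w\le n$, $\rho=w/n$ and $\delta,\mu\in(0,1]$.
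For every graph and every orthonormal $\phi$, if
\begin{equation}\label{eq:prec}
\eta\le\mu\exp\Big(-\frac C\rho\ln^3\frac n\delta\Big),
\end{equation}
then there is a decoder with
\begin{equation}
\Pb\big(\|\ul X-\hat{\ul X}\|>\mu\sigma_s\big)\le\frac4\rho\,\pi(k+2w)+\delta .
\end{equation}
\end{theorem}

\begin{proof}
Extend $T$ at random to sets $T\subset T_1\subset T_2$ of sizes $k+w$ and $k+2w$.
Put $\pi=\pi(k+2w)$ and $\delta_0=\delta\rho/8$.

We begin by bounding $s_{\min}(A_{T_1})$.
By (D1) and Markov's inequality, $\mathcal{D}_{T_2}(\df>0)\le\frac12$ except with probability $2\pi$.
Fix such a $T_2$.
By (D2), every $U\subseteq T_2$ of size $\ell\ge1$ has $\mathcal{D}_U(\df=0)\ge\frac12$.
So there is a $V$ with $\df(V)=0$ and $\phi[V,U]^2\ge1/(2n^\ell)$.

Apply lemma~\ref{lem:vol} to this pair, with $\tau=0$.
We have $|Y|\ge(\delta_0/4n)^{2\ell}$ except with probability $(\delta_0/2n)^\ell$.
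These probabilities sum over $U$ to at most $\delta_0$.
Outside these events, $M=A_{T_2}/n$ satisfies the hypothesis of lemma~\ref{lem:cond} with $a=7\ln(4n/\delta_0)$.
Choose $r=\lceil\log_2(18an^2/\delta_0)\rceil$ and $\theta=e^{-8ar^2/\rho}$.
Then
\[
\Pb\big(s_{\min}(A_{T_1})<\theta\big)\le2\pi+2\delta_0 .
\]

Call a $k$-set $J$ \emph{admissible} if $s_{\min}(A_{J\cup R})<\theta$ for at most a fraction $\rho/2$ of the $w$-sets $R$ disjoint from $J$.
This property depends only on $A$ and $J$.
By Markov's inequality, $T$ is admissible except with probability $4\pi/\rho+\delta/2$.
The decoder picks an admissible $J$ whose column space is nearest to $\ul Z$.
It finds $\hat{\ul S}$ by least squares on $J$ and returns $\phi\hat{\ul S}$.

Put $\zeta=\eta\sqrt{12n/\delta}$.
By (\ref{eq:noise}), $\|\ul N'\|$ and $\|\ul S-\ul S^\circ\|$ are both at most $\zeta$, except with probability $\delta/4$.
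Since $a$ and $r$ are $O(\ln(n/\delta))$, condition (\ref{eq:prec}) with a large enough $C$ gives
\begin{equation}\label{eq:zeta}
2\zeta/\theta\le\mu\,(\delta/8n^2)^{2/\rho}.
\end{equation}
Outside the exceptional events, a set $J\ne T$ can be picked only if $\|\Pi_JA\ul S^\circ\|\le2\zeta$.
Here $\Pi_J$ projects onto the orthogonal complement of the column space of $A_J$.

Fix $A$, $T$ and an admissible $J$ with $|T\setminus J|=j\ge1$.
The mean of $|R\cap T|$ over the $w$-sets $R$ disjoint from $J$ is at least $\rho j$.
Those with $s_{\min}(A_{J\cup R})<\theta$ contribute at most $\rho j/2$ to it.
So some $B\subseteq T\setminus J$ has $|B|\ge\rho j/2$ and $s_{\min}(A_{J\cup B})\ge\theta$, which implies $s_{\min}(\Pi_JA_B)\ge\theta$.

Given the other coefficients, the event $\|\Pi_JA\ul S^\circ\|\le2\zeta$ therefore confines the standard Gaussian vector $\ul S_B$ to a set of diameter $4\zeta/\theta$.
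Its probability is at most $(2\zeta/\theta)^{|B|}\le(\delta/8n^2)^j$.
There are at most $n^{2j}$ such sets $J$, and the sum over $j$ is at most $\delta/4$.

In the remaining case, $J=T$, and $\|\ul X-\hat{\ul X}\|\le\zeta/\theta+\zeta\le\mu$ by (\ref{eq:zeta}).
\end{proof}

Theorem~\ref{th:prob} also bounds the $\ell_\infty$ error considered in \cite{NL12}.
It needs a noise level that decreases with $n$.
For the mean squared error, a fixed level is enough.

\begin{theorem}\label{th:mse}
Let $w\ge1$, $k+w\le n$ and $\rho=w/n$.
For every graph and every orthonormal $\phi$, if
\begin{equation}
\epsilon=\frac1\rho\Big(\nu(k+w)+\frac{9+2\ln(1+d)}{\ln(1/\eta)}\Big)\le1,
\end{equation}
then $\frac1n\Ex\|\ul X-\phi\hat{\ul S}\|^2\le C\sigma_s^2\,\epsilon\ln(e/\epsilon)$, where $\hat{\ul S}$ minimizes
\[
c(s)=\|\ul Z-As\|^2/\eta+\|s\|^2
\]
over the vectors $s$ with at most $k$ nonzero entries.
\end{theorem}

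\begin{proof}
Put $\Lambda=\ln(1/\eta)\ge9$, $H=n\ln(1+d)$ and $\nu=\nu(k+w)$.
For a set $U$, let $\Omega_U=I+A_U^\top A_U/\eta$ and $f(U)=\ln\det\Omega_U$.
The function $f$ is increasing, and it is subadditive by Fischer's inequality.
Since $\|A\|_F^2\le dn$, concavity of the logarithm gives
\begin{equation}\label{eq:fup}
\ln\det(I+A_U^\top A_U)\le H,\qquad f(U)\le|U|\Lambda+H .
\end{equation}

Let $R$ be a uniform $w$-set disjoint from $T$, independent of everything else given $T$.
Apply lemma~\ref{lem:vol} to $T\cup R$ with $\tau=\eta$, take logarithms, and average over $V\sim\mathcal{D}_{T\cup R}$.
Jensen's inequality gives $\Ex\ln Y^2\ge-4n\ln2$, and $\mathcal{D}_{T\cup R}$ has entropy at most $n\ln2$.
By (D1),
\begin{equation}\label{eq:flow}
\Ex f(T\cup R)\ge(k+w-n\nu)\Lambda-4n .
\end{equation}

Let $\hat T$ be a $k$-set containing the support of $\hat{\ul S}$.
Put $B=\hat T\setminus T$ and $U=T\cup B$.
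We first show that $B$ is small.
For a $k$-set $J$, define
\[
q(J)=\min_{s\in\mathbb{R}^J}\Big(\frac{\|A\ul S^\circ-A_Js\|^2}{\eta}+\|s\|^2\Big)
=(A\ul S^\circ)^\top(\eta I+A_JA_J^\top)^{-1}A\ul S^\circ .
\]
For fixed $J$, a Gaussian integral gives
\[
\Ex\big[e^{-q(J)/2}\,\big|\,A,T\big]
=\Big(\frac{\det(\eta I+A_JA_J^\top)}{\det(\eta I+A_JA_J^\top+A_TA_T^\top)}\Big)^{1/2}
\le e^{(f(J)-f(J\cup T))/2}.
\]
Summing over $J$ shows that $\Ex e^{(f(U)-f(\hat T)-q(\hat T))/2}\le2^n$.
Since $c(\hat{\ul S})\le c(\ul S^\circ)$, we have $q(\hat T)\le4\|\ul N'\|^2/\eta+2\|\ul S^\circ\|^2$, whose mean is at most $3n$.
Jensen's inequality and (\ref{eq:fup}) now give $\Ex f(U)\le k\Lambda+H+5n$.

On the other hand,
\begin{equation}\label{eq:sub}
f(T\cup R)\le f(U)+f(R\setminus B)\le f(U)+(w-|R\cap B|)\Lambda+H,
\end{equation}
and $\Ex|R\cap B|\ge\rho\,\Ex|B|$.
Comparing with (\ref{eq:flow}), we obtain $\Ex|B|\le n\epsilon$.

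Next, we bound $\tr\Omega_U^{-1}$.
For $\lambda\ge0$ and $x=\eta/(\eta+\lambda)$, we have $(1+\lambda)/(\eta+\lambda)=x/\eta+1-x\ge\eta^{-x}$.
Summing logarithms over the eigenvalues of $A_U^\top A_U$ gives
\[
\Lambda\tr\Omega_U^{-1}\le H+|U|\Lambda-f(U).
\]
By (\ref{eq:flow}) and (\ref{eq:sub}), $\Ex f(U)\ge(k-n\nu)\Lambda-4n-H$.
Hence, $\Ex\tr\Omega_U^{-1}\le2n\epsilon$.

Finally, let $\Delta=(\hat{\ul S}-\ul S^\circ)_U$ and $\chi=(\ul S^\circ_U)^\top\Omega_U^{-1}\ul S^\circ_U$.
The inequality $c(\hat{\ul S})\le c(\ul S^\circ)$ reads
\[
\Delta^\top\Omega_U\Delta\le2\langle\ul N',A_U\Delta\rangle/\eta-2\langle\ul S^\circ_U,\Delta\rangle .
\]
By the Cauchy--Schwarz inequality, $\|\Delta\|^2\le\Delta^\top\Omega_U\Delta\le8\|\ul N'\|^2/\eta+8\chi$.

Given $A$ and $T$, for any fixed set in place of $B$, $\chi$ is a Gaussian quadratic form with eigenvalues in $[0,1]$ and trace at most $\tr\Omega_U^{-1}$.
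So $\exp(\chi/4-\frac12\tr\Omega_U^{-1})$ has mean at most $1$.
Summing over the fixed sets with weights $\epsilon^{|B|}$, we find for the random $B$ that
\[
\Ex\exp\Big(\frac\chi4-\frac12\tr\Omega_U^{-1}-|B|\ln\frac1\epsilon\Big)\le(1+\epsilon)^n .
\]
Jensen's inequality gives $\Ex\chi\le8n\epsilon+4n\epsilon\ln(1/\epsilon)$.
The theorem follows from (\ref{eq:noise}) and $\eta\le1/\Lambda\le\epsilon$.
\end{proof}

Theorems~\ref{th:prob} and~\ref{th:mse} should be read with (\ref{eq:converse}).
If $\pi$ or $\nu$ is large, then recovery fails under the identity, even without quantization.
If it is small, then recovery succeeds under every transform, with quantization, once $k/n$ is lowered by an arbitrarily small fixed amount.
The step from a known support to a smaller unknown one has a precedent in the erasure-to-error reduction for binary codes in \cite{HSS}.

\section{Results for Specific Deployments}
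\label{sec:deploy}

The parameters $\pi$ and $\nu$ are small whenever the degrees are balanced.

\begin{theorem}\label{th:bal}
Suppose that every node lies in at least $b\ge1$ of the sets $\mathcal{N}_i$, and that $|\mathcal{N}_i|\le D$ for all $i$.
If $0<\xi<1$ and $\ell\le(1-\xi)nb/D$, then
\[
\pi(\ell)\le m\,e^{-\xi^2b/2},\qquad\nu(\ell)\le d\,e^{-\xi^2b/2}.
\]
\end{theorem}

\begin{proof}
Call packet $i$ overloaded if $|\mathcal{N}_i\cap V|>b$.
This count is hypergeometric, with mean at most $(1-\xi)b$.
By the Chernoff bound for sampling without replacement \cite{Hoe}, overload has probability at most $e^{-\xi^2b/2}$.
Remove from $V$ all nodes of overloaded packets.
Each remaining node lies in at least $b$ packets, and each packet contains at most $b$ remaining nodes.
By Hall's theorem, they can all be matched.
Thus, $\df(V)$ is at most the sum of $|\mathcal{N}_i|$ over the overloaded packets, which gives both bounds.
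\end{proof}

Fix ratios $0<k/n<m/n$, and consider a ring in which every node hears its $D-1$ predecessors and the forwarding nodes are evenly spaced.
Here $b=\lfloor Dm/n\rfloor$.
Choose $\rho$ and $\xi$ small compared with $(m-k)/n$, and fix $\gamma,\mu>0$.

With $D$ a large multiple of $\ln n$, theorem~\ref{th:prob} gives error probability $n^{-\gamma}$ under every $\phi$, provided that $\sigma_z$ is small enough for (\ref{eq:prec}).
Since the messages have Gaussian tails, uniform quantizers with $O(\ln^3n)$ bits are enough.
By theorem~\ref{th:mse}, any fixed distortion is reached with $D$, $\sigma_s/\sigma_z$ and the packet length all independent of $n$.
No ratio $m/n<k/n$ can do this, since $\nu(k)\ge(k-m)/n$.
So the optimal rate of dense Gaussian matrices \cite{WV} is attained under every transform by purely local mixing.

The same high probability guarantee holds for the uniformly random edges of \cite{NL12}, once their number is a large multiple of $n\ln n$.
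The indicators that pairs are joined are negatively associated, so Chernoff bounds make $b$ a large multiple of $\ln n$ and $nb/D$ nearly $m$, with probability $1-n^{-\gamma}$.
In this proportional regime, the sufficient numbers of packets in \cite{NL12,NL13} exceed $n$.

\section{Conclusions}
\label{sec:concl}

On every graph, the least favourable sparsifying transform for one-step QNC with continuous coefficients is the identity.
A deployment can therefore be assessed for all transforms at once by computing matchings of random sets of nodes.

The comparison is exact for the outage probability of sparse messages.
For the error probability and the distortion, we have proved it only with a margin in the sparsity and the losses stated in section~\ref{sec:robust}.
Our decoders search over supports, and we do not claim that the noise requirements are optimal; far better conditioning is known for special ensembles \cite{Hei,BBG}.
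It remains open whether $O(\ln n)$ bits per packet are enough in theorem~\ref{th:prob} on every graph.

\end{document}
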